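\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Many Bipartitions Does Wyner Multi-View Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The representation form of Wyner multi-view learning bounds the conditional mutual information across all $2^{V-1}-1$ bipartitions of $V$ views. We ask which of these constraints can be dropped, and by what factor the dropped ones may then be violated. For {\em Gaussian} views the answer is exact. If the retained bipartitions separate every two views at least $\Delta$ times, their mutual informations sum to at least $\Delta$ times that of any bipartition. The best families are therefore binary codes, and $\mathcal{O}(\varepsilon^{-2}\log V)$ bipartitions give the essentially optimal factor $2+\varepsilon$. For {\em discrete} views this inequality fails: $\Delta$ must be replaced by $\sqrt{\Delta}$, which is the correct order. We obtain the factor $\mathcal{O}(\sqrt{(\log V)/t})$ from $\mathcal{O}(2^t\log V)$ bipartitions, so sublinearly many suffice for a constant factor. Reed--Muller sources show that this factor is optimal among bipartitions that each depend on $t$ parities of the view index. Optimality among arbitrary families remains open in the discrete case.
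\end{abstract}

\section{Introduction}
Wyner common information~\cite{wyner} offers a principle for learning from several views without labels: find the least informative variable given which the views are independent. Huang and El~Gamal~\cite{source} relax this principle in two ways. Their variational form has a number of parameters linear in the number $V$ of views. Their representation form carries one constraint for each bipartition of the views, and they leave its scaling with $V$ open. Later solvers keep the full list of bipartitions~\cite{huang24,odeh}, while the relaxation in~\cite{cica} constrains a different quantity, the total correlation.

In this work, we ask how much of that list is needed. With zero thresholds, $\lceil\log_2V\rceil$ bipartitions that separate all pairs of views already force conditional independence. With positive thresholds, an encoder may leave a large dependence across a bipartition that nobody checks. We call the worst ratio between the largest dependence and the average checked dependence the {\em loss}.

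The closest earlier results concern general submodular functions. Averaging over all bipartitions has loss at most $2$~\cite{fmv}, and an argument of Razborov~\cite{razborov} gives loss $\mathcal{O}(\log V)$ for the binary digits of the view index. Chekuri, Ueltzen and Vondr\'ak~\cite{cuv} construct a family of subpolynomial size by using all sets determined by one digit in a larger base. A family of this kind with $d$ digits has loss at least $d$, which is $\Omega(\log V/\log\log V)$ at that size. Most recently, Adamczyk, Ueltzen and Vondr\'ak~\cite{auv} approximated the uniform average of every nonnegative submodular function by a distribution with polynomial support. This gives loss $2+\varepsilon$ with a number of bipartitions polynomial in $V$.

Our results concern much smaller families. For Gaussian views we determine the loss of every choice of multipliers exactly, and reach $2+\varepsilon$ with logarithmically many bipartitions. The main step is a determinant inequality that places Gaussian mutual information between the cut function of a weighted graph and the total weight of that graph. For discrete views, logarithmically many bipartitions give loss $\mathcal{O}(\sqrt{\log V})$, and the loss falls to a constant before their number reaches $V$. These upper bounds hold for all symmetric submodular functions vanishing on the empty set. We also give binary sources that attain them up to constants, so the Gaussian inequality is not a consequence of any general information inequality.

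\paragraph*{Notation}
We write $[V]:=\{1,\dots,V\}$ with $V\geq2$, $X_S:=(X_u)_{u\in S}$, $X^V:=X_{[V]}$ and $n:=\lceil\log_2V\rceil$. A set $S$ has complement $S^c$ and indicator vector $\mathbf{1}_S$. It {\em separates} $u$ and $v$ if it contains exactly one of them. The binary entropy function is $h_2$ and the Frobenius norm is $\lVert\cdot\rVert$. Information is measured in nats for Gaussian views and in bits for discrete views.

\section{The Sparse Form}
For a source $P(X^V)$ and an encoder $P(Z|X^V)$, put
\begin{equation}
f(S):=I(X_S;X_{S^c}|Z),\qquad M:=\max_{S\subseteq[V]}f(S).
\end{equation}
With a common threshold $R$, the representation form of~\cite{source} is
\begin{equation}\label{eq:full}
C(R):=\inf\{I(X^V;Z):M\leq R\}.
\end{equation}
Let $\gamma$ be a probability distribution on subsets of $[V]$, and write $\E_\gamma f:=\sum_S\gamma_Sf(S)$. We define the {\em sparse form} as
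\begin{equation}\label{eq:sparse}
C_\gamma(R):=\inf\{I(X^V;Z):\E_\gamma f\leq R\}.
\end{equation}
Its Lagrangian is the one in~\cite[Lemma 2]{source}, with multipliers proportional to $\gamma_S$. The {\em size} of $\gamma$ is the number of sets other than $\emptyset$ and $[V]$ in its support.

\begin{definition}
The {\em discrete loss} $\kappa_D(\gamma)$ is the least $\kappa\in[1,\infty]$ such that $M\leq\kappa\,\E_\gamma f$ for all $(X^V,Z)$ on finite alphabets. The {\em Gaussian loss} $\kappa_G(\gamma)$ is defined likewise, over all $(X^V,Z)$ for which $X^V$ given $Z=z$ is a nonsingular Gaussian vector. Each view may have any dimension.
\end{definition}

The Gaussian class includes Gaussian sources with noisy linear encoders, and Gaussian mixtures with $Z$ as the label. Within either class, every encoder feasible for \eqref{eq:sparse} satisfies all the original constraints at threshold $\kappa R$. Hence
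\begin{equation}
C(\kappa R)\leq C_\gamma(R)\leq C(R).
\end{equation}
The same holds if each retained constraint $f(S)\leq R$ is imposed separately.

An obvious limitation comes from the {\em relative distance}
\begin{equation}
\delta(\gamma):=\min_{u\neq v}\ \sum_{S\text{ separates }u,v}\gamma_S.
\end{equation}
Take $Z$ constant, make the minimizing pair of views dependent, and make all other views independent of everything else. Then $\E_\gamma f=\delta(\gamma)M$, so
\begin{equation}\label{eq:pair}
\kappa_G(\gamma)\geq1/\delta(\gamma),\qquad\kappa_D(\gamma)\geq1/\delta(\gamma).
\end{equation}
The question is whether dependence among many views can hide better than dependence between two.

\section{The Gaussian Case}
For Gaussian views it cannot. The reason is the following comparison with a graph.

\begin{theorem}\label{thm:graph}
For every nonsingular Gaussian $X^V$ there are weights $w_{uv}=w_{vu}\geq0$ such that, for all $S\subseteq[V]$,
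\begin{equation}\label{eq:graph}
\sum_{u\in S,\,v\notin S}w_{uv}\ \leq\ I(X_S;X_{S^c})\ \leq\ \sum_{u<v}w_{uv}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:graph}.
\end{IEEEproof}

The weights have a closed form. Change coordinates within each view so that the matrix logarithm of the covariance $\Sigma$ has zero diagonal blocks. Then
\begin{equation}\label{eq:weights}
w_{uv}:=2\int_0^\infty\big\lVert(e^{-s\Sigma})_{uv}\big\rVert^2\,\frac{ds}{s},
\end{equation}
where $(\cdot)_{uv}$ is the block belonging to views $u$ and $v$. This normalization is Mostow's decomposition~\cite{mostow}. Rescaling to a balanced position, and bounding a rank by a sum of squares, are ideas used in~\cite{forster} and~\cite{lz}. Theorem~\ref{thm:graph} carries them over to log-determinants with no loss in the constant.

\begin{theorem}\label{thm:gauss}
For every $\gamma$, we have $\kappa_G(\gamma)=1/\delta(\gamma)$. In particular, if $S_1,\dots,S_L$ separate every pair of views at least $\Delta$ times, then throughout the Gaussian class
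\begin{equation}\label{eq:linear}
\sum_{j=1}^Lf(S_j)\geq\Delta\,M.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Condition on $Z=z$ and average the left inequality of \eqref{eq:graph} over $\gamma$. Each $w_{uv}$ receives a coefficient of at least $\delta(\gamma)$. By the right inequality, the average is at least $\delta(\gamma)I(X_T;X_{T^c}|Z=z)$ for every $T$. Integrating over $z$ gives $\kappa_G\leq1/\delta$, and \eqref{eq:pair} gives equality. Taking $\gamma$ uniform on the list yields \eqref{eq:linear}.
\end{IEEEproof}

Choosing the constraints is thus a coding problem. Give each view a binary codeword and let $S_j$ consist of the views whose $j$th bit is one. By the Gilbert--Varshamov bound~\cite{ms}, any loss $\kappa>2$ is achieved with
\begin{equation}
\left\lceil\frac{\log_2V}{1-h_2(1/\kappa)}\right\rceil
\end{equation}
bipartitions. For $\kappa=2+\varepsilon$ with $\varepsilon\leq1$, this is $\mathcal{O}(\varepsilon^{-2}\log V)$.

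Neither the order $\log V$ nor the constant $2$ can be improved. Fewer than $\log_2V$ sets leave some pair unseparated, so their loss is infinite. A set separates at most $V^2/4$ pairs, so every $\gamma$ has loss at least $2-2/V$, even if it uses all bipartitions.

\section{The Discrete Case}
For discrete views, the distance enters through its square root.

\begin{theorem}\label{thm:root}
If $S_1,\dots,S_L$ separate every pair of views at least $\Delta$ times, then for all discrete sources and encoders
\begin{equation}\label{eq:root}
\sum_{j=1}^Lf(S_j)\geq\sqrt{\Delta}\,M.
\end{equation}
Moreover, $\kappa_D(\gamma)\leq12\sqrt{\ln V}/\delta(\gamma)$ for every $\gamma$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:root}.
\end{IEEEproof}

Up to a constant, the case $\Delta=1$ is Razborov's bound~\cite{razborov}. Our proof applies Gaussian comparison to the Lov\'asz extension of $f$. Well-separated vectors in logarithmic dimension are also the starting point of~\cite{auv}.

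More bipartitions reduce the loss further. Fix a binary linear code of dimension $n$, length $L=6n$ and distance at least $L/4$. A random generator matrix gives one with positive probability, because $6(1-h_2(1/4))>1$. Label the views by distinct messages in $\mathbb{F}_2^n$, and write the codeword of view $u$ as $(c_{uj})_{j\leq L}\in\{\pm1\}^L$.

For an integer $1\leq t\leq n$, split $[L]$ into $\lceil L/t\rceil$ windows of at most $t$ positions each. Let $\gamma^{(t)}$ be the law of
\begin{equation}\label{eq:window}
S=\Big\{u:\sum_{j\in W}\sigma_jc_{uj}>\theta\Big\},
\end{equation}
where the window $W$, the signs $\sigma_j\in\{\pm1\}$ and the threshold $\theta\in[-3\sqrt t,3\sqrt t]$ are independent and uniform.

\begin{theorem}\label{thm:window}
The size of $\gamma^{(t)}$ is at most $6n2^t$, and
\begin{equation*}
\kappa_D(\gamma^{(t)})\leq230\sqrt{n/t}.
\end{equation*}
\end{theorem}
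\begin{IEEEproof}
Given in Appendix~\ref{app:window}.
\end{IEEEproof}

The choice $t=1$ gives loss $\mathcal{O}(\sqrt{\log V})$ with $\mathcal{O}(\log V)$ bipartitions. The choice $t=\lceil n/2\rceil$ gives a constant loss with $\mathcal{O}(\sqrt V\log V)$ bipartitions. We have not optimized the constant.

For the converse, let $V=2^n$ and identify the views with $\mathbb{F}_2^n$. A set {\em depends on $t$ parities} if its indicator is a function of $t$ linear forms. In the {\em Reed--Muller source}, $X_u$ is the value at $u$ of a uniformly random multilinear polynomial over $\mathbb{F}_2$ of degree at most $r:=\lfloor(n-1)/2\rfloor$.

\begin{theorem}\label{thm:rm}
For the Reed--Muller source with $Z$ constant, $M\geq V/4$. On the other hand, every $S$ that depends on $t$ parities, $1\leq t\leq n$, satisfies
\begin{equation}\label{eq:rm}
f(S)\leq\frac V2\sqrt{\frac{t}{n-t+1}}.
\end{equation}
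Consequently, every $\gamma$ supported on such sets, whatever its size, has $\kappa_D(\gamma)\geq\frac13\sqrt{n/t}$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:rm}.
\end{IEEEproof}

Each set \eqref{eq:window} depends on $t$ parities, so $\kappa_D(\gamma^{(t)})=\Theta(\sqrt{n/t})$ when $V=2^n$. The square root in \eqref{eq:root} is also necessary. Given an integer $\Delta\geq1$, take $n=\Delta$ and use the $6n$ coordinates of the code as the sets $S_j$. They separate every pair at least $\Delta$ times, yet \eqref{eq:rm} with $t=1$ gives
\begin{equation}
\sum_jf(S_j)\leq12\sqrt\Delta\,M.
\end{equation}
This list has relative distance at least $1/4$, so the factor $\sqrt{\ln V}$ in Theorem~\ref{thm:root} is of the correct order too.

We add two remarks.
\begin{enumerate}
\item The loss affects the optimal value. For the Reed--Muller source, single-parity constraints and $R=V/(2\sqrt n)$, the constant encoder gives $C_\gamma(R)=0$. However, every encoder satisfies $I(X_T;X_{T^c})\leq I(X^V;Z)+f(T)$, so $C(R)\geq V/4-R$.
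\item We reduce the number of constraints, but not the size of a general encoder table. For an empirical source with $m$ samples, that table has at most $m|\mathcal{Z}|$ entries. Once the samples are grouped by $X_S$ and by $X_{S^c}$, each term of the Lagrangian costs $\mathcal{O}(m|\mathcal{Z}|)$ operations. In this setting, Theorem~\ref{thm:window} makes each evaluation sublinear in $V$ at a constant loss.
\end{enumerate}

\section{Numerical Examples}
We compare the two cases when $\gamma$ is uniform on the $V-1$ linear hyperplanes of $\mathbb{F}_2^n$, with $n$ odd. Every pair is separated $V/2$ times, so $\kappa_G=2-2/V$. For the Reed--Muller source, Appendix~\ref{app:rm} gives $M=V/2$ and $f(S)=\binom{n-1}{r}$ on each hyperplane. Table~\ref{tab:loss} evaluates these formulas.

\begin{table}[h]
\centering
\caption{Loss of the hyperplane family}\label{tab:loss}
\begin{tabular}{lccccc}
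\toprule
$V$ & 8 & 32 & 128 & 512 & 2048\\
\midrule
$\kappa_G$ & 1.750 & 1.938 & 1.984 & 1.996 & 1.999\\
$\kappa_D$ at least & 2.00 & 2.66 & 3.20 & 3.65 & 4.06\\
\bottomrule
\end{tabular}
\end{table}

Eight binary views already violate \eqref{eq:linear}. Their seven hyperplanes carry $14$ bits in total, whereas $\Delta M=16$.

\section{Conclusion}
Almost all constraints of the representation form can be dropped at the price of a constant factor in the threshold. For Gaussian views, the factor is exactly the reciprocal of the relative distance, and $\Theta(\log V)$ bipartitions are necessary and sufficient. For discrete views, distance alone can leave an extra factor of order $\sqrt{\log V}$, which sublinearly many threshold sets remove. Our discrete converse covers only sets that depend on few parities. We do not know whether some other family of size $V^{o(1)}$ has bounded discrete loss.

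\appendices
\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
\subsection{Preliminaries}
\begin{lemma}\label{lem:scale}
Let $\Sigma$ be a positive definite block matrix. There is an invertible block-diagonal $D$ such that $\log(D\Sigma D^\top)$ has zero diagonal blocks.
\end{lemma}
\begin{IEEEproof}
Minimize $\lVert\log(D\Sigma D^\top)\rVert^2$ over such $D$. On a sublevel set, the singular values of $D$ are bounded above and away from zero, so a minimizer exists. Let $\Sigma'$ be the resulting matrix. For every symmetric block-diagonal $Y$,
\begin{equation*}
0=\frac{d}{ds}\Big|_{s=0}\tr\log^2(e^{sY}\Sigma'e^{sY})=4\tr(Y\log\Sigma').
\end{equation*}
Hence the diagonal blocks of $\log\Sigma'$ vanish.
\end{IEEEproof}

\begin{lemma}\label{lem:det}
Let $A,B$ be positive definite $m\times m$ matrices with orthonormal eigenvectors $e_a,e'_b$ and eigenvalues $\alpha_a,\beta_b$. With $o_{ab}:=\langle e_a,e'_b\rangle$,
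\begin{equation*}
\log\det(A+B)\geq\sum_{a,b}o_{ab}^2\log(\alpha_a+\beta_b).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For $s\geq0$, put $Y:=(A+B+sI)^{-1}$ and $y_{ab}:=\langle e_a,Ye'_b\rangle$. Then $\tr Y=\sum o_{ab}y_{ab}$. Since $Y$ is symmetric, also
\begin{equation*}
\tr Y=\tr\big[Y(A+B+sI)Y\big]=\sum_{a,b}(\alpha_a+\beta_b+s)y_{ab}^2.
\end{equation*}
The Cauchy--Schwarz inequality therefore gives
\begin{equation*}
\tr(A+B+sI)^{-1}\leq\sum_{a,b}\frac{o_{ab}^2}{\alpha_a+\beta_b+s}.
\end{equation*}
Integrate over $0\leq s\leq s_0$. As $\sum o_{ab}^2=m$, the upper endpoint contributes $m\log s_0+o(1)$ to each side. Letting $s_0\to\infty$ proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:scalar}
Let $\ell(x):=\log\cosh x$ and $\psi(x):=\int_0^1\tanh(sx)\,ds$, so that $\ell(x)=x\psi(x)$. For all real $x,y$,
\begin{equation*}
\ell\Big(\frac{x-y}2\Big)\geq\frac14(x-y)\big(\psi(x)-\psi(y)\big).
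\end{equation*}
\end{lemma}
\begin{IEEEproof}
By symmetry, assume $x\geq y$. Then
\begin{align*}
\tanh x-\tanh y&=\frac{2\sinh(x-y)}{\cosh(x-y)+\cosh(x+y)}\\
&\leq\frac{2\sinh(x-y)}{\cosh(x-y)+1}=2\tanh\frac{x-y}2.
\end{align*}
Applying this to $sx,sy$ and integrating gives $\psi(x)-\psi(y)\leq2\psi((x-y)/2)$. Now multiply by $(x-y)/4$.
\end{IEEEproof}

Invertible linear maps of the individual views preserve every $I(X_S;X_{S^c})$. By Lemma~\ref{lem:scale}, we may thus assume that $\log\Sigma$ has zero diagonal blocks. Let $e_a$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_a=e^{h_a}$, and put
\begin{equation*}
k_{ab}:=\log\frac{\lambda_a+\lambda_b}{2\sqrt{\lambda_a\lambda_b}}=\ell\Big(\frac{h_a-h_b}2\Big).
\end{equation*}
Frullani's integral gives $\int_0^\infty(e^{-s\lambda_a}-e^{-s\lambda_b})^2\,ds/s=2k_{ab}$. Write $G_s:=e^{-s\Sigma}$. Expanding in the eigenbasis, every matrix $Q$ satisfies
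\begin{equation}\label{eq:comm}
\int_0^\infty\lVert G_sQ-QG_s\rVert^2\,\frac{ds}s=2\sum_{a,b}\langle e_a,Qe_b\rangle^2k_{ab}.
\end{equation}
Define $w_{uv}$ by \eqref{eq:weights}. The integral is finite, because the off-diagonal blocks of $G_s$ are $\mathcal{O}(s)$ near zero and decay exponentially.

Fix $S$, and let $J$ be the diagonal matrix with entries $+1$ on the views in $S$ and $-1$ elsewhere. The matrix $(\Sigma+J\Sigma J)/2$ is $\Sigma$ with the covariances between $S$ and $S^c$ set to zero. Hence
\begin{equation}\label{eq:mi}
2I(X_S;X_{S^c})=\log\det\frac{\Sigma+J\Sigma J}2-\log\det\Sigma.
\end{equation}

\subsection{Proof of the Left Inequality}
We have
\begin{equation*}
\lVert G_sJ-JG_s\rVert^2=8\sum_{u\in S,\,v\notin S}\lVert(G_s)_{uv}\rVert^2.
\end{equation*}
With $o_{ab}:=\langle e_a,Je_b\rangle$, identity \eqref{eq:comm} gives
\begin{equation*}
\sum_{u\in S,\,v\notin S}w_{uv}=\frac12\sum_{a,b}o_{ab}^2k_{ab}.
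\end{equation*}
The matrix $J\Sigma J$ has eigenvectors $Je_b$ and eigenvalues $\lambda_b$. The rows and columns of $(o_{ab}^2)$ sum to one, so $\log\det\Sigma=\sum o_{ab}^2\log\sqrt{\lambda_a\lambda_b}$. Lemma~\ref{lem:det} and \eqref{eq:mi} now give $2I(X_S;X_{S^c})\geq\sum o_{ab}^2k_{ab}$, as required.

\subsection{Proof of the Right Inequality}
The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(AB^\top)^2\leq\det(AA^\top)\det(BB^\top)$ for rectangular $A,B$ of the same shape. Taking $A=[\Sigma,\ I]$ and $B=[I,\ J\Sigma J]$ yields $\det(\Sigma+J\Sigma J)\leq\det(I+\Sigma^2)$. By \eqref{eq:mi},
\begin{equation}\label{eq:upper}
I(X_S;X_{S^c})\leq\frac12\sum_a\log\frac{1+\lambda_a^2}{2\lambda_a}=\frac12\sum_a\ell(h_a).
\end{equation}

Let $P_u$ be the coordinate projection onto view $u$, and put $p_{ab}:=\sum_u\langle e_a,P_ue_b\rangle^2$. Since
\begin{equation*}
\sum_u\lVert G_sP_u-P_uG_s\rVert^2=4\sum_{u<v}\lVert(G_s)_{uv}\rVert^2,
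\end{equation*}
identity \eqref{eq:comm} gives $\sum_{u<v}w_{uv}=\sum_{a,b}p_{ab}k_{ab}$. The matrix $(p_{ab})$ is symmetric and nonnegative, and
\begin{align*}
\sum_bp_{ab}&=\sum_u\lVert P_ue_a\rVert^2=1,\\
\sum_bp_{ab}h_b&=\sum_u\langle e_a,P_u(\log\Sigma)P_ue_a\rangle=0.
\end{align*}
The last equality is the normalization. By Lemma~\ref{lem:scalar},
\begin{align*}
\sum_{u<v}w_{uv}&\geq\frac14\sum_{a,b}p_{ab}(h_a-h_b)\big(\psi(h_a)-\psi(h_b)\big)\\
&=\frac12\sum_ah_a\psi(h_a)=\frac12\sum_a\ell(h_a),
\end{align*}
because both cross terms sum to zero. Together with \eqref{eq:upper}, this proves the theorem.

\section{Upper Bounds for Discrete Views}
\subsection{Preliminaries}
A set function $f$ is a {\em connectivity function} if it is submodular, $f(S)=f(S^c)$ and $f(\emptyset)=0$. Such a function is nonnegative. Our $f$ is one, since
\begin{equation*}
f(S)=H(X_S|Z)+H(X_{S^c}|Z)-H(X^V|Z).
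\end{equation*}
No other property of $f$ is used in this appendix.

The Lov\'asz extension of $f$ is
\begin{equation*}
\hat f(x):=\int_{-\infty}^\infty f(\{u:x_u>\theta\})\,d\theta,\qquad x\in\mathbb{R}^V.
\end{equation*}
It is convex because $f$ is submodular~\cite{lovasz}. It is also even and positively homogeneous, hence a seminorm, and $\hat f(\mathbf{1}_S)=f(S)$. The definition shows that $\hat f$ is unchanged by adding a constant to all coordinates, and that
\begin{equation}\label{eq:lattice}
\hat f(x\vee y)+\hat f(x\wedge y)\leq\hat f(x)+\hat f(y),
\end{equation}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

The next lemma uses the standard interpolation behind the Sudakov--Fernique inequality and the supermodular ordering of Gaussians~\cite{chatterjee,muller}.

\begin{lemma}\label{lem:compare}
Let $f$ be a connectivity function. Let $x$ be a centered Gaussian vector with $\E(x_u-x_v)^2\geq\rho^2$ for all $u\neq v$, where $\rho\geq0$. Then $\E\hat f(x)\geq\rho\sqrt{2/\pi}\,f(T)$ for every $T$.
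\end{lemma}
\begin{IEEEproof}
Let $z:=\rho g\mathbf{1}_T$, with $g$ standard normal and independent of $x$. Then
\begin{equation*}
d_{uv}:=\E(x_u-x_v)^2-\E(z_u-z_v)^2\geq0.
\end{equation*}
Let $F$ be the convolution of $\hat f$ with the density of $\mathcal{N}(0,\varepsilon^2I)$. It is smooth, with bounded first and second derivatives. By \eqref{eq:lattice}, $\partial_u\partial_vF\leq0$ for $u\neq v$. By invariance under constants, $\sum_v\partial_u\partial_vF=0$.

Put $x(s):=\sqrt s\,x+\sqrt{1-s}\,z$. For $0<s<1$, Gaussian integration by parts gives
\begin{align*}
\frac d{ds}\E F(x(s))&=\frac12\sum_{u,v}(\E x_ux_v-\E z_uz_v)\,\E\,\partial_u\partial_vF(x(s))\\
&=-\frac12\sum_{u<v}d_{uv}\,\E\,\partial_u\partial_vF(x(s))\geq0.
\end{align*}
As $\varepsilon\to0$, $F$ tends to $\hat f$ uniformly. Therefore $\E\hat f(x)\geq\E\hat f(z)=\rho\,\E|g|\,f(T)$.
\end{IEEEproof}

\begin{lemma}\label{lem:lip}
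Let $f$ be a connectivity function with maximum $M$. There are a connectivity function $q\leq f$ with maximum $M$ and numbers $a_u\geq0$ such that
\begin{equation*}
\sum_ua_u\leq2M,\qquad\hat q(x)\leq\sum_ua_u|x_u|\quad\text{for all }x.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $f(T)=M$, and number the views so that those in $T$ come first. Take Edmonds' greedy vector~\cite{edmonds}, $b_u:=f([u])-f([u-1])$, and write $b(S):=\sum_{u\in S}b_u$. Submodularity gives $b(S)\leq f(S)$ for all $S$, while $b(T)=M$ and $b([V])=0$. The positive entries of $b$ sum to at most $M$, so $a_u:=|b_u|$ has total at most $2M$. Define
\begin{equation*}
q(S):=\min_{S'}\big\{f(S')+a(S\triangle S')\big\}.
\end{equation*}
Then $q$ is symmetric, $0\leq q\leq f$, and $q(T)\geq\min_{S'}\{b(S')+a(T\triangle S')\}\geq b(T)=M$.

For submodularity, let $S',U'$ attain the minima for $S,U$. Use $S'\cup U'$ for $S\cup U$ and $S'\cap U'$ for $S\cap U$. The sum of the two $f$ terms does not increase, and neither does the number of times any $a_u$ is counted.

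Finally, $q(S)\leq a(S)$ and $q(S)\leq a(S^c)$. Integrating the first bound over $\theta>0$ and the second over $\theta<0$ gives the bound on $\hat q$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:root}}\label{app:root}
Let $x:=\sum_jg_j\mathbf{1}_{S_j}$, with independent standard normal $g_j$. Then $\E(x_u-x_v)^2\geq\Delta$. Lemma~\ref{lem:compare} and the triangle inequality give
\begin{equation*}
\sqrt{2\Delta/\pi}\,M\leq\E\hat f(x)\leq\sqrt{2/\pi}\sum_jf(S_j),
\end{equation*}
which is \eqref{eq:root}.

Now let $\delta:=\delta(\gamma)>0$, and draw $L:=\lceil16\ln V/\delta\rceil\leq18\ln V/\delta$ sets independently from $\gamma$. By the Chernoff bound, a given pair is separated fewer than $\delta L/2$ times with probability at most $e^{-\delta L/8}\leq V^{-2}$. So \eqref{eq:root} applies with $\Delta=\delta L/2$ with probability at least $1/2$. Taking expectations, $L\,\E_\gamma f\geq\frac12\sqrt{\delta L/2}\,M$. Hence $\kappa_D(\gamma)\leq2\sqrt{2L/\delta}\leq12\sqrt{\ln V}/\delta$.

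\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}
A window $W$ admits at most $2^t$ sign vectors, and each gives at most $|W|$ nontrivial threshold sets. The size is therefore at most $L2^t=6n2^t$.

Take $q$ from Lemma~\ref{lem:lip} and put $\eta:=0.071$. We use two estimates twice. First, if $\Pr(|Y|>s)\leq2e^{-s^2/2}$ for all $s\geq0$, then
\begin{equation}\label{eq:tail}
\E(|Y|-3)_+^2\leq\int_0^\infty4s\,e^{-9/2-3s}\,ds=\tfrac49e^{-9/2}<\eta^2.
\end{equation}
Second, if a random vector $\xi$ has $\E\xi_u^2\leq\eta^2L$ for all $u$, then Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:error}
\E\hat q(\xi)\leq2\eta\sqrt L\,M=0.142\sqrt L\,M.
\end{equation}

Let $c^j:=(c_{uj})_u$ and $x:=\sum_jg_jc^j$. The code distance gives $\E(x_u-x_v)^2\geq L$. By Lemma~\ref{lem:compare}, $\E\hat q(x)\geq0.797\sqrt L\,M$.

Let $\bar g_j$ be $g_j$ clipped to $[-3,3]$. The errors $g_j-\bar g_j$ are independent and centered, with variance at most $\eta^2$ by \eqref{eq:tail}. So \eqref{eq:error} gives
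\begin{equation*}
\E\hat q\Big(\sum_j\bar g_jc^j\Big)\geq0.655\sqrt L\,M.
\end{equation*}
Write $\bar g_j=\sigma_j|\bar g_j|$, where the signs are uniform and independent of the magnitudes. The map $b\mapsto\E_\sigma\hat q(\sum_jb_j\sigma_jc^j)$ is convex and even in each $b_j$. Its maximum on $[0,3]^L$ is thus at $(3,\dots,3)$, and
\begin{equation*}
\E\hat q\Big(\sum_j\sigma_jc^j\Big)\geq0.218\sqrt L\,M.
\end{equation*}

For each window, let $y^W:=\sum_{j\in W}\sigma_jc^j$, and let $\bar y^W$ be $y^W$ with each coordinate clipped to $[-3\sqrt t,3\sqrt t]$. For fixed $u$, the errors $y_u^W-\bar y_u^W$ are centered and independent across windows. By Hoeffding's inequality, \eqref{eq:tail} applies to $y_u^W/\sqrt{|W|}$. Since $|W|\leq t$, each error has variance at most $\eta^2|W|$. Applying \eqref{eq:error} again,
\begin{equation*}
\E\hat q\Big(\sum_W\bar y^W\Big)\geq0.076\sqrt L\,M.
\end{equation*}

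On the other hand,
\begin{equation*}
\hat q(\bar y^W)\leq\hat f(\bar y^W)=\int_{-3\sqrt t}^{3\sqrt t}f(\{u:y_u^W>\theta\})\,d\theta.
\end{equation*}
There are $\lceil L/t\rceil\leq7n/t$ windows, so the triangle inequality gives
\begin{equation*}
0.076\sqrt{6n}\,M\leq\frac{7n}t\cdot6\sqrt t\;\E_{\gamma^{(t)}}f.
\end{equation*}
The theorem follows from $42/(0.076\sqrt6)<230$.

\section{Proof of Theorem~\ref{thm:rm}}\label{app:rm}
The source has entropy $K:=\sum_{i\leq r}\binom ni$. For odd $n$, $K=V/2$. For even $n$, $K=\frac12\big(V-\binom n{n/2}\big)\geq V/4$.

By M\"obius inversion and translation, a polynomial of degree at most $r$ is determined by its values on any Hamming ball of radius $r$. Since $2r<n$, the balls around $(0,\dots,0)$ and $(1,\dots,1)$ are disjoint. If $T$ is the first ball, then each of $X_T$ and $X_{T^c}$ determines $X^V$. Hence $M=f(T)=K$.

Now let $S$ depend on $t$ parities. The law of the source is invariant under invertible linear maps of $\mathbb{F}_2^n$, so we may assume $S=U\times\mathbb{F}_2^{n-t}$ with $U\subseteq\mathbb{F}_2^t$. Write the random polynomial as
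\begin{equation*}
p(x,y)=\sum_{J\subseteq[n-t]}p_J(x)\prod_{j\in J}y_j.
\end{equation*}
The $p_J$ are independent, and $p_J$ is uniform among polynomials on $\mathbb{F}_2^t$ of degree at most $r-|J|$. Knowing $p$ on $S$ is equivalent to knowing every $p_J$ on $U$, and likewise for the complements. Therefore
\begin{equation}\label{eq:rmsum}
f(S)=\sum_{j=0}^{n-t}\binom{n-t}j\phi_{r-j},
\end{equation}
where $\phi_s$ is the mutual information between the restrictions to $U$ and $U^c$ of a uniform polynomial of degree at most $s$.

That polynomial has entropy $K_s:=\sum_{i\leq s}\binom ti$, and the two restrictions together consist of $2^t$ bits. Thus $\phi_s\leq\min\{K_s,2^t-K_s\}$. If $B$ is binomial with parameters $t$ and $1/2$, then
\begin{align*}
\sum_s\phi_s&\leq2^t\int_{-\infty}^\infty\min\{\Pr(B\leq s),\Pr(B>s)\}\,ds\\
&\leq2^t\,\E|B-t/2|\leq2^{t-1}\sqrt t.
\end{align*}
Substituting this and the standard estimate $\binom mj\leq2^m/\sqrt{m+1}$ into \eqref{eq:rmsum} proves \eqref{eq:rm}. For a hyperplane, $t=1$ and the only nonzero term is $\phi_0=1$, so $f(S)=\binom{n-1}r$.

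It follows that $\kappa_D(\gamma)\geq\frac12\sqrt{(n-t+1)/t}$ for every $\gamma$ supported on sets that depend on $t$ parities. This is at least $\frac13\sqrt{n/t}$ when $t\leq n/9$. For larger $t$, the claim follows from $\kappa_D(\gamma)\geq1$.

\end{document}
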